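\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title{A Short Convergence Proof for\\Neural Networks for Sparse Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Locally Competitive Algorithm (LCA) is a Hopfield-style network for sparse approximation. A theorem of Balavoine, Romberg and Rozell states that its outputs approach the critical points of the objective, and that its state converges when these points are isolated. We give a short proof by evaluating the objective at a running average of the output. Up to an integrable transient, the objective then decreases at a rate no smaller than the gap in Young's inequality. The proof never differentiates the activation function, never separates active from inactive nodes, and needs no invariance principle. An elementary projection argument covers objectives that are not radially unbounded, so the theorem is obtained for every admissible activation function. We also recover the exponential convergence rate without tracking switching times.
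\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{parse} approximation asks for a representation of a signal by a few elements of a large dictionary. The problem is central to compressed sensing and to models of sensory coding, and in both settings it is natural to solve it with an analog circuit. The Locally Competitive Algorithm (LCA) of Rozell \emph{et al.}~\cite{rozell} is such a circuit. Its basic guarantee is the main convergence theorem of Balavoine, Romberg and Rozell~\cite[Th.~1]{brr}, which covers a large class of convex and nonconvex costs.

Hopfield's energy argument~\cite{hopfield} does not settle the matter, because the output, and with it the energy, can stand still while nodes move below threshold. Existing proofs work around this. The proof in~\cite{brr} splits the nodes into active and inactive sets, applies a generalized chain rule, and recovers the states from the outputs by a second argument. A sequel~\cite{loj} uses the \L ojasiewicz inequality. Tang~\cite{tang} reports gaps in both. He gives a proof for the $\ell_1$ cost, noting that it carries over to convex costs, by extending LaSalle's invariance principle and then identifying the largest invariant set. Other analyses treat firing-rate networks in place of the LCA, and assume a convex cost~\cite{centorrino,gokhale} or a bounded activation function~\cite{betteti}.

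This paper removes the obstacle by evaluating the objective at a low-pass filtered copy of the output. The ingredients have the following origins. The filter is the change of variables by which Miller and Fumarola~\cite{miller} relate voltage and firing-rate models. The convexity estimate is closest to that of Gokhale, Davydov and Bullo~\cite[Th.~2]{gokhale}; see also~\cite[Th.~3]{betteti}. As noted in~\cite{betteti}, the change of variables creates a time-varying input that complicates Lyapunov arguments. We observe that for the LCA its total effect is finite. Finally, our boundedness lemma is a continuous-time relative of the perceptron cycling theorem~\cite{block} (see~\cite{harks} for recent work), and we prove it with one explicit monotone quantity. None of the cited results is assumed in the proofs.

Section~\ref{sec:back} introduces the network and the filter. Section~\ref{sec:conv} states the convergence theorem and the two lemmas behind it, all proved in the appendices. Section~\ref{sec:rate} treats the exponential rate, and Section~\ref{sec:ex} gives an example that marks the scope of the theorem.

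\section{Background}
\label{sec:back}

We first fix the optimization problem, the network and the filtered output. All vector norms are Euclidean.

\subsection{Sparse Approximation}

Given a signal $y\in\R^M$, an $M\times N$ dictionary $\Phi$, a cost $C$ and a parameter $\lambda>0$, the objective is
\begin{equation}
V(a)=\tfrac12\norm{y-\Phi a}^2+\lambda\sum_{n=1}^N C(a_n).
\label{eq:V}
\end{equation}
A point $a$ is \emph{critical} if $0\in\partial V(a)$, where $\partial V(a)$ is the convex hull of the limits of gradients at points tending to $a$.

\subsection{LCA Structure}

Write $W=I-\Phi^T\Phi$ and $b=\Phi^Ty$. The state $u$ and output $a$ of the LCA obey
\begin{equation}
\tau\dot u=-u+Wa+b,\qquad a=T(u).
\label{eq:lca}
\end{equation}
We rescale time so that $\tau=1$, except when stating a rate. The activation function $T$ acts on each coordinate, with $T(s)=0$ for $|s|\le\lambda$ and $T(s)=f(s)$ for $|s|>\lambda$. We assume that $f$ is odd and that, on $[\lambda,\infty)$,
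\begin{equation}
\begin{gathered}
f\text{ is continuous and strictly increasing},\\
f(\lambda)=0,\qquad f(s)\le s.
\end{gathered}
\label{eq:cond}
\end{equation}
These are the conditions of~\cite{brr}, with $f'>0$ weakened to strict monotonicity. The vector field is continuous, so solutions exist locally. A \emph{trajectory} is any maximal forward solution; uniqueness is not needed.

The cost is the continuous function on the range of $T$ with $C(0)=0$ and $\lambda C'(s)=f^{-1}(s)-s$ for $s\neq0$, as in~\cite{rozell,brr}. Thus $C\ge0$, and $V$ is defined on the open cube $Q=T(\R)^N$, which is $\R^N$ if $f$ is unbounded. Put
\[
H(u)=\sum_n\int_0^{u_n}T(s)\,ds,\quad
J(x)=\sum_n\int_0^{x_n}f^{-1}(s)\,ds.
\]
The function $J$ is convex and locally Lipschitz on $Q$, and
\begin{equation}
V(x)=J(x)-\tfrac12x^TWx-b^Tx+\tfrac12\norm y^2.
\label{eq:split}
\end{equation}
Young's inequality for inverse functions states that
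\begin{equation}
\begin{gathered}
D(u,x):=H(u)+J(x)-u^Tx\ge0,\\
\text{with equality if and only if }x=T(u).
\end{gathered}
\label{eq:young}
\end{equation}
Indeed, at $x=a=T(u)$ the two integrals for each $n$ are areas that fill a rectangle with sides $|u_n|$ and $|a_n|$. Hence $D(u,a)=0$ and $D(u,x)=\sum_n\int_{a_n}^{x_n}(f^{-1}(s)-u_n)\,ds$, where the integrand has the sign of $s-a_n$.

\subsection{Filtered Node Dynamics}

Given a trajectory and any $x(0)\in Q$, define the \emph{filtered output} by
\begin{equation}
\dot x=a-x.
\label{eq:filter}
\end{equation}
Then $x(t)=e^{-t}x(0)+\int_0^te^{s-t}a(s)\,ds$ is an average of $x(0)$ and past outputs, so it stays in $Q$. By \eqref{eq:lca} and \eqref{eq:filter}, the derivative of $u-Wx-b$ is its own negative. Therefore
\begin{equation}
u(t)=Wx(t)+b+e^{-t}r
\label{eq:link}
\end{equation}
for a constant vector $r$. The filtered output thus determines the whole state, subthreshold nodes included, up to a known transient.

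\section{Convergence Results}
\label{sec:conv}

\subsection{Global Asymptotic Convergence}

A \emph{fixed point} is a solution of $u^*=WT(u^*)+b$. It is \emph{stable} if, for each $\epsilon>0$, all trajectories starting close enough to $u^*$ remain within $\epsilon$ of it.

\begin{definition}
The outputs are \textbf{globally quasi-convergent} if, along every trajectory, the distance from $a(t)$ to the set of outputs of fixed points tends to zero.
\end{definition}

\begin{definition}
The network is \textbf{globally convergent} if every trajectory converges to a fixed point. It is \textbf{globally asymptotically stable} if all trajectories converge to the same fixed point and that point is stable.
\end{definition}

\begin{theorem}
\label{th:main}
Under \eqref{eq:cond}, for any $\Phi$ and $y$, every trajectory of \eqref{eq:lca} exists for all $t\ge0$ and is bounded. Moreover:
\begin{enumerate}
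\item $T$ maps the fixed points bijectively onto the critical points of $V$.
\item Every limit point of a trajectory is a fixed point. In particular, the outputs are globally quasi-convergent.
\item If the critical points are isolated, the network is globally convergent. If there is only one, it is globally asymptotically stable.
\end{enumerate}
\end{theorem}

\begin{remark}
Quasi-convergence and global convergence have the meanings given to them in the introduction and at the start of Section~III of~\cite{brr}. Convergence to a single point without isolation is only conjectured there, and we do not claim it. Definition~2 of~\cite{brr} formally asks for one stable point that attracts every trajectory. By part~1 this is possible only if the critical point is unique, and part~3 proves it in that case. Section~\ref{sec:ex} shows that several isolated critical points can occur.
\end{remark}

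\subsection{Descent and Boundedness}

The proof, given in Appendix~\ref{app:main}, rests on the following inequality.

\begin{lemma}
\label{lem:descent}
Every trajectory exists for all $t\ge0$ and satisfies
\begin{equation}
V(x(t))+\int_0^tD(u(s),x(s))\,ds\le V(x(0))+K\norm r,
\label{eq:descent}
\end{equation}
where $K>0$ is independent of $t$ and can be chosen uniformly for bounded $u(0)$ and $x(0)$.
\end{lemma}

If $V$ has bounded sublevel sets, as it does for the $\ell_1$ cost, no other lemma is needed: \eqref{eq:descent} bounds $x$, \eqref{eq:link} bounds $u$, and then $D\to0$ forces every limit point to be fixed. However, the conditions of~\cite{brr} also allow bounded costs, for which $V$ is bounded along $\ker\Phi$. The second lemma covers this case.

\begin{lemma}
\label{lem:bounded}
If $\Phi u(t)$ is bounded along a trajectory, then so is $u(t)$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}.

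\section{Exponential Convergence Rate}
\label{sec:rate}

The rate in~\cite[Th.~3]{brr} can also be obtained without an induction over switching times. This section is independent of Theorem~\ref{th:main}.

Let $f$ be differentiable on $|s|>\lambda$. Fix a trajectory and a fixed point $u^*$, and let $\Gamma(t)$ and $\Gamma_*$ be the supports of $a(t)$ and $a^*=T(u^*)$. Let $\alpha>0$ bound $f'$; the bound is needed only between $u_n(t)$ and $u_n^*$. Let $\delta>0$ be such that
\begin{equation}
(1-\delta)\norm z^2\le\norm{\Phi z}^2\le(1+\delta)\norm z^2
\label{eq:rip}
\end{equation}
whenever $z$ is supported on one of the sets $\Gamma(t)\cup\Gamma_*$.

\begin{theorem}
\label{th:rate}
If $\alpha\delta<1$, there is a constant $\kappa$ such that
\[
\norm{u(t)-u^*}\le\kappa\,e^{-(1-\alpha\delta)t/\tau}\qquad\text{for all }t\ge0.
\]
If the hypotheses hold for all trajectories, $u^*$ is the only fixed point.
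\end{theorem}

We use the integral that appears in~\cite[Lemma~1(iv)]{brr}, but build it from the soft threshold $\sigma(s)=\operatorname{sign}(s)\max(|s|-\lambda,0)$, whatever $T$ may be.

\begin{IEEEproof}
Take $\tau=1$. Put $c=1-\alpha\delta$, $\tilde u=u-u^*$, $\tilde a=a-a^*$, $w=\sigma(u)-\sigma(u^*)$, and
\[
B=\sum_n\int_{u_n^*}^{u_n}\bigl(\sigma(s)-\sigma(u_n^*)\bigr)\,ds.
\]
The part of the segment from $u_n^*$ to $u_n$ outside $[-\lambda,\lambda]$ has length $|w_n|$, so $\norm{\tilde a}\le\alpha\norm w$. Since $\sigma$ is nondecreasing and $1$-Lipschitz,
\[
\norm w^2\le w^T\tilde u,\qquad \tfrac12\norm w^2\le B\le w^T\tilde u.
\]
Both $w$ and $\tilde a$ are supported on $\Gamma(t)\cup\Gamma_*$, and the corresponding principal submatrix of $W$ has norm at most $\delta$ by \eqref{eq:rip}. From $\dot{\tilde u}=-\tilde u+W\tilde a$ we get
\begin{gather}
\dot B=-w^T\tilde u+w^TW\tilde a\le-c\,w^T\tilde u,\label{eq:B}\\
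\tilde u(t)=e^{-t}\tilde u(0)+\int_0^te^{s-t}W\tilde a(s)\,ds.\label{eq:voc}
\end{gather}
Thus $\dot B\le-cB$, so $\tilde a=O(e^{-ct/2})$, and $\tilde u\to0$ by \eqref{eq:voc}.

For large $t$, the function $\sigma$ is therefore affine between $u_n^*$ and $u_n(t)$, even if $|u_n^*|=\lambda$. Then $w^T\tilde u=2B$, and \eqref{eq:B} becomes $\dot B\le-2cB$. Hence $\tilde a=O(e^{-ct})$, and \eqref{eq:voc} gives $\tilde u=O(e^{-ct})$ because $c<1$. Uniqueness follows by applying the bound to a constant trajectory.
\end{IEEEproof}

\section{An Example}
\label{sec:ex}

Take $\lambda=1$, $f(s)=s-s^{-3}$, $\Phi=[\,1\ \ 1\,]$ and $y=2$. All the conditions of~\cite[Th.~1]{brr} hold. The cost satisfies
\[
C\le\int_1^\infty s^{-3}(1+3s^{-4})\,ds=1,
\]
so $V$ is bounded on the line $a_1=-a_2$. Radial unboundedness of $V$, which is asserted in~\cite{brr}, therefore does not follow from the hypotheses. This is the reason for Lemma~\ref{lem:bounded}.

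The fixed points solve $u_1=2-T(u_2)$ and $u_2=2-T(u_1)$. If one node is below threshold, the solutions are $(2,\frac18)$ and $(\frac18,2)$. Otherwise $u_1^{-3}=u_1+u_2-2=u_2^{-3}$, so both coordinates equal the unique root of $s+T(s)=2$. There are thus exactly three fixed points, and the limit in part~3 of Theorem~\ref{th:main} depends on the initial state.

\section{Conclusion}

Along the filtered output, the objective of the LCA satisfies a descent inequality that accounts for all nodes at once. For objectives with bounded sublevel sets, this inequality yields the convergence theorem of~\cite{brr} directly, and one projection lemma removes that restriction. Since no derivative of $f$ is used, the theorem also applies to thresholds with additional corners, such as the SCAD threshold~\cite{fan}.

\appendices

\section{Proof of Theorem \ref{th:main}}
\label{app:main}

\begin{IEEEproof}[Part 1]
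The $n$th summand of $J$ has derivative $f^{-1}(a_n)$ at $a_n\ne0$, with limits $\pm\lambda$ at zero. Hence $\partial J(a)=\{u:T(u)=a\}$. By \eqref{eq:split}, $\partial V(a)=\partial J(a)-Wa-b$, so $a$ is critical exactly when $T(Wa+b)=a$. The maps $T$ and $a\mapsto Wa+b$ are thus inverse bijections between fixed points and critical points.
\end{IEEEproof}

\begin{IEEEproof}[Boundedness and part 2]
Choose any $x(0)\in Q$. Since $C\ge0$ and $D\ge0$, Lemma~\ref{lem:descent} shows that $\Phi x$ is bounded and $\int_0^\infty D\,dt<\infty$. By \eqref{eq:link},
\[
\Phi u=(I-\Phi\Phi^T)\Phi x+\Phi(b+e^{-t}r)
\]
is bounded, so $u$ is bounded by Lemma~\ref{lem:bounded}.

It follows that $a$ and $x$ stay in a compact cube inside $Q$, and that $\dot u$ and $\dot x$ are bounded. So $D(u(t),x(t))$ is Lipschitz in $t$, with some constant $\Lambda$. As in Barbalat's lemma,
\[
D(u(t),x(t))^2\le2\Lambda\int_t^\infty D\,ds\longrightarrow0.
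\]
Every limit point $(\bar u,\bar x)$ of the bounded curve $(u,x)$ therefore satisfies
\begin{equation}
\bar x=T(\bar u),\qquad \bar u=W\bar x+b,
\label{eq:limit}
\end{equation}
by \eqref{eq:young} and \eqref{eq:link}. Thus $\bar u$ is a fixed point. By compactness, $u$ approaches the set of fixed points and $a$ approaches the set of their outputs.
\end{IEEEproof}

\begin{IEEEproof}[Part 3]
The limit set of the bounded continuous curve $x$ is nonempty and connected. By \eqref{eq:limit} and part~1, it consists of critical points. If these are isolated, it is a single point $a^*$, and \eqref{eq:link} gives $u(t)\to u^*=Wa^*+b$.

It remains to prove stability when $a^*$ is the only critical point. For $z\in Q$ with $z\neq a^*$, start from $x(0)=z$ and $u(0)=Wz+b$, so that $r=0$. Since $x\to a^*$, we have $a-x=\dot x\ne0$ at some time, so $\int_0^\infty D\,dt>0$. Then \eqref{eq:descent} gives $V(a^*)<V(z)$. Hence, for each small $\epsilon>0$, there is $\eta>0$ with $V\ge V(a^*)+\eta$ on the sphere of radius $\epsilon$ about $a^*$.

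Now filter an arbitrary trajectory from $x(0)=a^*$, so that $r=u(0)-u^*$. Take $K$ valid for $\norm r\le\epsilon$. If $\norm r<\min(\epsilon,\eta/K)$, then $x$ never reaches that sphere, by \eqref{eq:descent}. So \eqref{eq:link} gives $\norm{u(t)-u^*}\le(\norm W+1)\epsilon$ for all $t$.
\end{IEEEproof}

\section{Proofs of Lemmas \ref{lem:descent} and \ref{lem:bounded}}
\label{app:lemmas}

Both proofs use \eqref{eq:lca} in the form
\begin{equation}
\dot u=-(u-a)+\Phi^T(y-\Phi a),
\label{eq:alt}
\end{equation}
and the fact that $a_n$ lies between $0$ and $u_n$.

\begin{IEEEproof}[Proof of Lemma \ref{lem:descent}]
By \eqref{eq:alt},
\[
\frac{d}{dt}H(u)=a^T\dot u\le(\Phi a)^T(y-\Phi a)\le\tfrac14\norm y^2.
\]
Since $H(u)\ge f(2\lambda)\sum_n(|u_n|-2\lambda)$, the vectors $u$, $a$ and $x$ are $O(1+t)$, uniformly for bounded initial data. So the trajectory exists for all time, and $\int_0^\infty e^{-t}\norm{a-x}\,dt\le K$ with $K$ as stated.

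Next, $x(t+h)=(1-h)x(t)+ha(t)+o(h)$ as $h\downarrow0$. Because $J$ is convex and locally Lipschitz, $J(x(t))$ is locally Lipschitz and its derivative is at most $J(a)-J(x)$ wherever it exists. Using \eqref{eq:split}, then \eqref{eq:link} and $D(u,a)=0$, we get for almost every $t$
\begin{align*}
\frac{d}{dt}V(x)&\le J(a)-J(x)-(Wx+b)^T(a-x)\\
&=-D(u,x)+e^{-t}r^T(a-x).
\end{align*}
Integrating gives \eqref{eq:descent}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:bounded}]
For $S\subseteq\{1,\dots,N\}$, let $P_S$ be the orthogonal projection onto
\[
\{v\in\ker\Phi:\ v_n=0\text{ for all }n\in S\},
\]
and let $d_S(z)=\norm{z-P_Sz}^2$. The nonnegative quadratic forms $d_{S\cup\{n\}}(z)$ and $d_S(z)+z_n^2$ have the same null space. So there is $L>1$ such that, for all $S$, $n$ and $z$,
\begin{equation}
d_{S\cup\{n\}}(z)\le\tfrac L2\bigl(d_S(z)+z_n^2\bigr).
\label{eq:forms}
\end{equation}
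As $\Phi u$ is bounded, we can pick $R>\sup_t d_\emptyset(u(t))$. Put $m_S=RL^{|S|}-d_S(u)$ and
\[
\Psi=\max_S\bigl(\norm{P_Su}^2+RL^{|S|}\bigr)=\norm u^2+\max_S m_S.
\]

At a given time, let $S$ be any maximizer and $v=P_Su$. Then $m_S\ge m_\emptyset>0$. If $u_nv_n<0$ for some $n$, then $n\notin S$ and $u_n^2\le(u_n-v_n)^2\le d_S(u)$. By \eqref{eq:forms}, this gives $m_{S\cup\{n\}}\ge Lm_S>m_S$, a contradiction. So $u_nv_n\ge0$ for all $n$. Since $\Phi v=0$, equation \eqref{eq:alt} yields
\[
\frac{d}{dt}\norm{P_Su}^2=2v^T\dot u=-2v^T(u-a)\le0.
\]
The right derivative of a maximum of finitely many $C^1$ functions is the largest derivative among those attaining the maximum. Hence $\Psi$ is nonincreasing, and $\norm{u(t)}^2\le\Psi(t)\le\Psi(0)$.
\end{IEEEproof}

\end{document}
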